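# On the Global Convergence of AdaOja and a Class of Oja-Type Algorithms for Streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaOja (Henriksen & Ward, 2019) runs Oja's algorithm for streaming principal component analysis with an AdaGrad stepsize, so that no learning rate has to be tuned. Its authors left open whether it finds the principal components, and at what rate.

We answer this question. We first bound the error of Oja's algorithm under stepsizes that may depend on the initialization, the past and the current sample. It follows that AdaOja with one accumulator reaches the optimal explained variance almost surely, at rate $O(\log T/\sqrt T)$, for every bounded distribution of data vectors and any number of components. No eigengap and no lower bound on the noise are assumed. For the leading component of data satisfying a moment condition, which includes all Gaussians, we prove the finite-sample rate $\tilde O(\sqrt{\lambda_1\operatorname{tr}\Sigma/T})$ for the average error. This rate is minimax optimal up to logarithms. We also prove global convergence with one accumulator per column, under a non-degeneracy condition.

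## 1 Introduction

Streaming PCA estimates the leading eigenvectors of $\Sigma=E[xx^\top]$ in one pass over the data. The standard method is Oja's algorithm (Oja, 1982), which for one component takes the form $w_t\propto w_{t-1}+\eta_tx_tx_t^\top w_{t-1}$. Sharp guarantees are known when the stepsizes $\eta_t$ are fixed in advance (Jain et al., 2016; Allen-Zhu & Li, 2017; Huang et al., 2021). These schedules use the eigengap or the target accuracy, together with the noise level.

Henriksen & Ward (2019) proposed to set $\eta_t$ by the scalar form of AdaGrad (Duchi et al., 2011). They reported strong empirical results and posed the convergence of their method, AdaOja, as an open problem. Non-convex analyses of adaptive methods (Ward et al., 2019; Chen et al., 2019) do not resolve it: they establish stationarity, and every eigenvector is stationary. To our knowledge, no global guarantee for AdaOja has been proved.

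**Contributions**

- **(Generality)** We bound the cumulative error of a class of Oja-type algorithms by the squared stepsizes and the oscillation of their logarithms. This gives last-iterate convergence of AdaOja for every bounded distribution.
- **(Optimality)** Under a moment condition, AdaOja attains the gap-free minimax rate for the leading component up to logarithms, without knowing the spectrum, the noise level or the horizon.
- **(Column-wise stepsizes)** With separate accumulators, each column converges to its own eigenvector if the leading eigenvalues are distinct and the noise is non-degenerate.
- **(Tightness)** Examples show that neither stepsize term can be removed from the general bound.

**Notations** The norm $\|\cdot\|$ is Euclidean or spectral, $\|u\|_K^2=u^\top Ku$, and $\|X\|_{L^p}=(E|X|^p)^{1/p}$. We write $E_t$ for expectation given the history $\mathcal F_t$ up to time $t$. Positive constants $c,C$ may change from line to line.

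## 2 Preliminaries and Oja-Type Algorithms

Let $A_1,A_2,\dots$ be i.i.d. positive semidefinite $d\times d$ matrices with mean $\Sigma\ne0$. Typically $A_t=x_tx_t^\top$, or $A_t$ is a mini-batch average of such matrices. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_i$, and put $V=[v_1,\dots,v_k]$.

> **Algorithm 1. Generalized Oja**
>
> **S0.** Choose $\eta_0>0$ and $Q_0\in\mathbb R^{d\times k}$ with orthonormal columns, independently of the data.
>
> For $t=1,2,\dots$, do
>
> **S1.** $G_t=A_tQ_{t-1}$
>
> **S2.** Choose $\eta_t>0$ as a function of $Q_0,A_1,\dots,A_t$
>
> **S3.** $Q_t=\text{Gram–Schmidt}(Q_{t-1}+\eta_tG_t)$

For $k=1$ we write $w_t$ for $Q_t$. The error in explained variance and the oscillation of the stepsize are
$$\gamma_t=\sum_{i\le k}\lambda_i-\operatorname{tr}(Q_t^\top\Sigma Q_t),\qquad \omega_t=\Big|\log\frac{\eta_t}{\eta_{t-1}}\Big|.$$

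**Table 1: Some Oja-type algorithms, for bounded data**

| Method | $\eta_t$ | $\sum_{t\le T}\omega_t$ |
|---|---|---|
| Oja | $t^{-1/2}$ | $O(\log T)$ |
| AdaOja | $1/b_t$, where $b_t^2=b_{t-1}^2+\lVert G_t\rVert_F^2$ and $b_0>0$ | $O(\log T)$ |
| Running maximum | $t^{-1/2}/(1+\max_{s\le t}\lVert G_s\rVert_F)$ | $O(\log T)$ |
| Normalized | $t^{-2/3}/(1+\lVert G_t\rVert_F)$ | can be of order $T$ |

For $k>1$, one can also give column $i$ its own stepsize $1/b_{i,t}$, where $b_{i,t}^2=b_{i,t-1}^2+\|G_te_i\|^2$ and $b_{i,0}=b_0$. We call this *column-wise AdaOja*. The two versions coincide for $k=1$.

## 3 Convergence Analysis for Generalized Oja

The usual analysis writes $w_T\propto\prod_t(I+\eta_tA_t)w_0$ and uses the independence of the product from the random vector $w_0$. Adaptive stepsizes destroy this independence. They also bias the update, because $\eta_t$ is correlated with $A_t$. Near a lower eigenvector, the bias can exceed the overlap with $v_1$, while the noise in the direction $v_1$ may vanish.

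**Assumptions**

A1: $\|A_t\|\le M$ almost surely.

A2: Either $k=1$, or $A_t=x_tx_t^\top$.

**Theorem 3.1.** *Suppose A1–A2 hold and $\eta_t\le\bar\eta$ for all $t$. There is a constant $C$, depending only on $k$, $\bar\eta$ and the law of $A_1$, with the following property. For every $Q_0$ with $\det(V^\top Q_0)\neq0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T$,*
$$\sum_{t=1}^T\eta_{t-1}\gamma_{t-1}\le\log\frac1{|\det(V^\top Q_0)|}+C\Big(\sum_{t=1}^T\eta_{t-1}^2+\sum_{t=1}^T\omega_t+\log\frac2\delta\Big).\tag{1}$$

**Proof:** See Appendix 5.2. ∎

### 3.1 Explanation of the bound

The first sum on the right of (1) measures sampling noise. The second measures the cost of adaptivity. As in Chen et al. (2019), we replace $\eta_t$ by $\eta_{t-1}$ to obtain an unbiased update, and pay for the difference. For non-increasing stepsizes, this sum equals $\log(\eta_0/\eta_T)$.

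To handle degenerate noise, we sort directions by the number $j$ of noise applications needed to reach the top eigenspace, and give level $j$ the weight $\eta^{j/2}$. In the resulting norm, the unnormalized iterate keeps pace with $\prod_t(1+\lambda_1\eta_t)$ for $\eta^{-2}$ steps with constant probability. A failure costs only a constant factor, after which the argument restarts.

### 3.2 Tightness of the bound (1)

All three examples have $d=2$ and $k=1$.

**The squared stepsizes are needed.** Let $x_t=(2,\pm1)$ with a fair sign, and use a constant stepsize $\eta\le1/5$. For $z_t=(w_t)_2^2=\gamma_t/3$,
$$E_{t-1}z_t\ge\frac{z_{t-1}+4\eta^2(1-z_{t-1})}{(1+5\eta)^2}\ge(1-11\eta)z_{t-1}+\eta^2.$$
Hence $E\sum_{t\le T}\eta\gamma_{t-1}\ge\frac3{11}(T\eta^2-1)$, although $\omega_t=0$.

**The oscillation is needed.** Use the normalized rule of Table 1, for which $\sum_t\eta_t^2<\infty$. Let $A_t=12e_1e_1^\top$ with probability $1/4$ and $A_t=2e_2e_2^\top$ otherwise, and start off the axes. The increments of $\log|(w_t)_1/(w_t)_2|$ have conditional mean $t^{-2/3}\psi(w_{t-1})+O(t^{-4/3})$, where
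$$\psi(w)=\frac3{1+12|w_1|}-\frac{3/2}{1+2|w_2|}.$$
Their martingale part converges. Since $\psi$ is continuous and negative at $\pm v_1=\pm e_1$, we have $\psi\le-c+C\gamma$. If $\sum_t\eta_t\gamma_t$ were finite, the log-ratio would tend to $-\infty$ and $\gamma_t$ to $3/2$, a contradiction. So the left side of (1) diverges almost surely.

**The constant must depend on the distribution.** Let $x_t=(e_1+e_2)/\sqrt2$ with probability $T^{-2}$ and $x_t=e_1$ otherwise. Take $w_0=e_2$ and $\eta_t=T^{-1/2}$. Then $|v_1^\top w_0|\ge T^{-2}/2$. With probability at least $1-1/T$ the iterate does not move for $T$ steps, and the left side of (1) is of order $\sqrt T$.

### 3.3 Convergence of AdaOja

**Corollary 3.1.** *Suppose A1–A2 hold. Fix $b_0>0$ and $Q_0$ with $\det(V^\top Q_0)\ne0$. There is a constant $C$, independent of $T\ge2$, such that AdaOja satisfies*
$$\gamma_T\le C\log T/\sqrt T$$
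*with probability at least $1-CT^{-2}$. In particular, $\gamma_T=O(\log T/\sqrt T)$ almost surely.*

**Proof:** See Appendix 5.3. ∎

A uniformly random $Q_0$ meets the determinant condition almost surely. To obtain explicit constants, we replace boundedness by a moment condition.

A3: $A_t=x_tx_t^\top$, and there is $\kappa\ge1$ such that, for all $a\in\mathbb R^d$,
$$\|(a^\top x)^2\|_{L^4}\le\kappa\,a^\top\Sigma a,\qquad E[(v_1^\top x)^2(a^\top x)^2]\ge\lambda_1\,a^\top\Sigma a/\kappa .$$

Every centered Gaussian satisfies A3 with $\kappa=4$. It also holds when the principal components of $x$ are independent and centered, with bounded standardized eighth moments.

**Theorem 3.2.** *Suppose A3 holds, $k=1$, and $w_0$ is uniform on the sphere. For every $b_0>0$ and $T\ge1$, AdaOja satisfies*
$$E\Big[\frac1T\sum_{t=0}^{T-1}\gamma_t\Big]\le C_\kappa\log(2d)\,\log\Big(2d\Big(1+\frac{T\lambda_1\operatorname{tr}\Sigma}{b_0^2}\Big)\Big)\Big(\sqrt{\frac{\lambda_1\operatorname{tr}\Sigma}{T}}+\frac{b_0}T\Big),$$
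*where $C_\kappa$ depends only on $\kappa$.*

**Proof:** See Appendix 5.4. ∎

The left side is the expected error of a uniformly chosen iterate. A very small $b_0$ costs only a logarithm.

The rate is optimal up to logarithms. For Gaussian data with $\Sigma=I+gvv^\top$ and $d\ge2$, every estimator $\hat v$ has $\sup_vE\sin^2(\hat v,v)\ge c\min\{1,(1+g)d/(g^2T)\}$ (Cai et al., 2013). For $T\ge d$, taking $g=\sqrt{d/T}$ gives an error of at least $c\sqrt{\lambda_1\operatorname{tr}\Sigma/T}$.

The last result covers column-wise stepsizes, including mini-batches.

A4: $k<d$, $\lambda_1>\dots>\lambda_{k+1}$, and $E(v_i^\top A_ta)^2>0$ for all $i\le k$ and all nonzero $a\perp v_1,\dots,v_i$.

The last condition holds whenever the data vectors have a density.

**Theorem 3.3.** *Suppose A1 and A4 hold. For every $b_0>0$ and every $Q_0$, the columns $q_{i,T}$ of column-wise AdaOja satisfy, almost surely,*
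$$\gamma_T\le\lambda_1\sum_{i\le k}\big(1-(v_i^\top q_{i,T})^2\big)=O(\log T/\sqrt T).$$

**Proof:** See Appendix 5.5. ∎

## 4 Conclusion and Discussion

AdaOja converges globally, and under A3 it attains the gap-free minimax rate up to logarithms without tuning. Two refinements are not proved here. One is a finite-sample bound from a random start whose constant is uniform over all bounded distributions. The other is the removal of A4 for the column-wise version.

## 5 Appendix

### 5.1 Related Work

*Oja's algorithm with prescribed stepsizes* has gap-free guarantees due to Shamir (2016) and Allen-Zhu & Li (2017). Schedules tuned to the eigengap achieve $\tilde O(1/T)$ (Jain et al., 2016; Huang et al., 2021; Liang, 2021). We do not claim that faster rate for AdaOja.

*Saddle-point avoidance* is usually derived from noise in an unstable direction (Pemantle, 1990; Daneshmand et al., 2018; Staib et al., 2019). The lower bounds in A3 and A4 are conditions of this type. Theorem 3.1 needs none.

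*Adaptive stepsizes* are handled here with the comparison of consecutive stepsizes from Chen et al. (2019), and with the logarithmic bound on squared AdaGrad steps used by Ward et al. (2019). Rescaling coordinates by powers of a small parameter is a classical device for Lyapunov exponents (Pinsky & Wihstutz, 1988).

### 5.2 Convergence Proof for Generalized Oja

#### 5.2.1 Auxiliary lemmas

**Lemma 5.1.** *Each statement below holds with probability at least $1-\delta$, simultaneously for all $n$.*

*(a) If $X_t\in[0,1]$ is adapted and $E_{t-1}X_t\ge\mu$, then $\sum_{t\le n}X_t\ge\mu n/2-\log(1/\delta)$.*

*(b) If $\zeta_t$ are martingale differences, $|\zeta_t|\le\sigma_t$ with $\sigma_t$ predictable, and $\beta>0$ is fixed, then $\sum_{t\le n}\zeta_t\le\frac\beta2\sum_{t\le n}\sigma_t^2+\beta^{-1}\log(1/\delta)$.*

**Proof.** Apply Ville's maximal inequality, using $E_{t-1}e^{-X_t}\le e^{-\mu/2}$ and $E_{t-1}e^{\beta\zeta_t}\le e^{\beta^2\sigma_t^2/2}$. **Q.E.D.**

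**Lemma 5.2.** *It suffices to prove Theorem 3.1 and Corollary 3.1 for $k=1$ and $M=1$.*

**Proof.** For $A=xx^\top$, define $\hat A$ on the exterior power $\bigwedge^k\mathbb R^d$ by
$$\hat A(q_1\wedge\dots\wedge q_k)=\sum_iq_1\wedge\dots\wedge Aq_i\wedge\dots\wedge q_k.$$
This operator is symmetric with eigenvalues in $\{0,\|x\|^2\}$. Its mean has top eigenvalue $\sum_{i\le k}\lambda_i$, with eigenvector $v=v_1\wedge\dots\wedge v_k$.

Let $w$ be the wedge product of the columns of $Q$. Then
$$v^\top w=\det(V^\top Q),\qquad w^\top\hat Aw=\operatorname{tr}(Q^\top AQ),\qquad\|\hat Aw\|=\|AQ\|_F.$$
Since $x\wedge x=0$, step S3 maps $w$ to a positive multiple of $(I+\eta\hat A)w$. So $w$ follows the algorithm with $k=1$. Finally, replace $(A_t,\eta_t)$ by $(A_t/M,M\eta_t)$. **Q.E.D.**

Now take $k=M=1$, and put
$$D=\lambda_1I-\Sigma,\qquad N_t=A_t-\Sigma,\qquad u_t=(I+\eta_tA_t)u_{t-1},\quad u_0=w_0.$$
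Both $D$ and $N_t$ have norm at most one. If $D=0$ there is nothing to prove. Otherwise let $g$ be its smallest positive eigenvalue.

Let $\mathcal W_0=\ker D$. Let $\mathcal W_{j+1}$ be the smallest $\Sigma$-invariant subspace containing $\mathcal W_j$ and $N\mathcal W_j$ for every $N$ in the support of $N_1$. This chain stabilizes at some $\mathcal W_J$, which is invariant under the symmetric matrices $A_t$. Hence the projection $\tilde u_t$ of $u_t$ onto $\mathcal W_J$ follows the same recursion as $u_t$, and it is nonzero. All matrices in the next lemma are restricted to $\mathcal W_J$.

Let $P_j$ project onto $\mathcal W_j\cap\mathcal W_{j-1}^\perp$, with $\mathcal W_{-1}=\{0\}$. These projections commute with $D$. By construction and symmetry, $P_iNP_j=0$ when $|i-j|\ge2$. For $h\in(0,1]$, let $S_h=\sum_jh^{j/2}P_j$. Then
$$\tilde N:=S_hNS_h^{-1}=h^{-1/2}N^++N^\circ,\qquad N^+=\sum_{j\ge1}P_{j-1}NP_j,\qquad\|N^+\|\le1,\quad\|N^\circ\|\le2.\tag{2}$$

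Given a finite stopping time $s$ with $h:=\eta_s\le1$, let $\tau$ be the first $t>s$ with $\sum_{r=s+1}^t\omega_r>\log2$. For $t\ge s$, the frozen stepsizes $\eta'_t=\eta_{\min(t,\tau-1)}$ are adapted, lie in $[h/2,2h]$, and have total variation at most $2h$. Define
$$y_s=\frac{S_h\tilde u_s}{\|S_h\tilde u_s\|},\qquad y_t=\frac{I+\eta_t'S_hA_tS_h^{-1}}{1+\lambda_1\eta'_t}\,y_{t-1}.$$

**Lemma 5.3.** *There are $h_0\in(0,1/256]$ and $c_0,p\in(0,1)$, depending only on the law of $A_1$, such that on $\{h\le h_0\}$,*
$$\Pr\big(\|y_t\|\ge c_0\text{ for all }s\le t\le s+\lceil h^{-2}\rceil\ \big|\ \mathcal F_s\big)\ge p.$$

**Proof.** All expectations are conditional on $\mathcal F_s$, and $h_0$ is taken sufficiently small.

*Removing the bias.* Put $\alpha_t=\eta'_t/(1+\lambda_1\eta_t')\in[h/4,2h]$. Then $y_t=(I+\alpha_t(\tilde N_t-D))y_{t-1}$. Write $y=y_{t-1}$ and $\alpha=\alpha_{t-1}$, and let
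$$\bar y_t=(I+\alpha(\tilde N_t-D))y.$$
Since $\|\tilde N_t-D\|\le4h^{-1/2}$, we have $\|\bar y_t\|\ge\|y\|/2$. Therefore
$$\|y_t-\bar y_t\|\le\nu_t\|\bar y_t\|,\qquad\nu_t=8h^{-1/2}|\alpha_t-\alpha_{t-1}|,\qquad\sum_t\nu_t\le16\sqrt h.\tag{3}$$

*A lower bound on the second moment.* Define $K=\sum_jK_j$ by $K_0=P_0$ and
$$K_j=\frac18\int_0^\infty e^{-rD}P_jE[NK_{j-1}N]P_je^{-rD}\,dr\qquad(j\ge1).$$
We claim that $K_j$ is positive definite on the range of $P_j$. Assume this for $j-1$, and let $z$ be in the range of $P_j$ with $z^\top K_jz=0$. Then $P_{j-1}Ne^{-rD}z=0$ for all $r\ge0$ and all $N$ in the support. Also $P_iNe^{-rD}z=0$ for $i\le j-2$. So $z$ is orthogonal to $\mathcal W_{j-1}$ and to every $e^{-rD}N\mathcal W_{j-1}$. These spaces span $\mathcal W_j$, and thus $z=0$.

The definition gives $DK_j+K_jD=\frac18P_jE[NK_{j-1}N]P_j$, so $E\|N^+y\|_K^2=16\,y^\top KDy\ge0$. By (2), the inequality $\|a+b\|_K^2\ge\frac12\|a\|_K^2-\|b\|_K^2$ and $\alpha\ge h/4$,
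$$E_{t-1}\|\bar y_t\|_K^2\ge\|y\|_K^2+\Big(\frac{8\alpha^2}h-2\alpha\Big)y^\top KDy-Ch^2\|y\|_K^2\ge(1-Ch^2)\|y\|_K^2.\tag{4}$$

*An upper bound on the fourth moment.* Let $\Lambda=352/g$ and $H=\sum_j\Lambda^jP_j$. Put $a=\|y\|_H^2$ and $a_+=a-\|P_0y\|^2$. Write $\bar y_t=m+\xi$, where $m=(I-\alpha D)y$ and $\xi=\alpha\tilde N_ty$. Then $E_{t-1}\xi=0$, and
$$\|m\|_H^2\le a-\tfrac14hga_+,\qquad\|\xi\|_H^2\le8ha_+/\Lambda+Ch^2a\le a.$$
Expanding the fourth power gives
$$E_{t-1}\|\bar y_t\|_H^4\le a\|m\|_H^2+11a\,E_{t-1}\|\xi\|_H^2\le(1+Ch^2)\|y\|_H^4.\tag{5}$$

*Stopping.* Let $\mathcal E_t=\exp(C\sum_{r=s+1}^t(h^2+\nu_r))$. For large $C$, (3)–(5) show that $\mathcal E_t\|y_t\|_K^2$ is a submartingale and $\mathcal E_t^{-1}\|y_t\|_H^4$ is a supermartingale. Moreover, $\mathcal E_t$ is bounded by a constant up to time $s+\lceil h^{-2}\rceil$. Hence there is $c_0\in(0,1)$ such that every stopping time $\sigma$ in this range satisfies
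$$E\|y_\sigma\|^2\ge2c_0^2,\qquad E\|y_\sigma\|^4\le C.$$
Let $\sigma$ be the first time that $\|y_t\|<c_0$, capped at $s+\lceil h^{-2}\rceil$. Cauchy–Schwarz gives $c_0^2\le\sqrt{C\Pr(\|y_\sigma\|\ge c_0)}$, which proves the lemma. **Q.E.D.**

#### 5.2.2 Proof of Theorem 3.1

Let $h_t=\min(\eta_t,1)$ and $\Omega_T=\sum_{t\le T}(\eta_{t-1}^2+\omega_t)$. Define
$$U_t=\log\|S_{h_t}\tilde u_t\|-\sum_{r=1}^t\log(1+\lambda_1\eta_r).$$
Then $U_0\ge\log|v_1^\top w_0|$.

Changing the scale from $h$ to $h'$ changes $\log\|S_hu\|$ by at most $\frac J2|\log(h'/h)|$. If $\eta_t\le h_0$, then $\|\eta_tS_{h_t}A_tS_{h_t}^{-1}\|\le1/2$. If $\eta_t>h_0$, then $h_0^{J/2}I\preceq S_{h_t}\preceq I$ and $\|\tilde u_t\|\ge\|\tilde u_{t-1}\|$. In both cases,
$$U_t\ge U_{t-1}-C-\tfrac J2\omega_t.\tag{6}$$

Split time into consecutive blocks. A block starting at $s$ lasts one step if $\eta_s>h_0$. Otherwise it ends at the earliest of $\tau$, $s+\lceil\eta_s^{-2}\rceil$, and the first time that $\|y_t\|<c_0$.

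Before the last step of a block, the frozen and actual stepsizes agree, so $U_t\ge U_s+\log c_0-\frac J2\log2$. Inequality (6) covers the last step. Thus, if $m$ blocks have been completed by time $T$,
$$U_T\ge U_0-C(m+1)-\tfrac J2\sum_{t\le T}\omega_t.$$

Call a block good if the sum of $\eta_{t-1}^2+\omega_t$ over its steps is at least $h_0^2$. A block is good if $\eta_s>h_0$, if it ends at $\tau$, or if it ends at $s+\lceil\eta_s^{-2}\rceil$. By Lemma 5.3, every block is good with conditional probability at least $p$. Apply Lemma 5.1(a) to the sequence of blocks. With probability at least $1-\delta/2$, we get $pm/2\le\Omega_T/h_0^2+\log(2/\delta)$ for all $T$. Consequently,
$$U_T\ge\log|v_1^\top w_0|-C\big(\Omega_T+\log(2/\delta)\big).\tag{7}$$

On the other hand, $\|S_{h_T}\tilde u_T\|\le\|u_T\|=\prod_{t\le T}\|(I+\eta_tA_t)w_{t-1}\|$. Using $|\eta_t-\eta_{t-1}|\le\bar\eta\omega_t$,
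$$\begin{aligned}U_T&\le\sum_{t\le T}\big[\eta_t(w_{t-1}^\top A_tw_{t-1}-\lambda_1)+\eta_t^2\big]\\&\le-\sum_{t\le T}\eta_{t-1}\gamma_{t-1}+\sum_{t\le T}\eta_{t-1}w_{t-1}^\top N_tw_{t-1}+C\Omega_T.\end{aligned}$$
By Lemma 5.1(b), with probability at least $1-\delta/2$ the martingale sum is at most $\Omega_T/2+\log(2/\delta)$ for all $T$. Comparing with (7) proves (1). **Q.E.D.**

### 5.3 Proof of Corollary 3.1

Here and in Section 5.5, let $h=T^{-1/2}$, $L=\log T$ and $n=\lfloor T/(8k)\rfloor$, with $T$ sufficiently large.

**Lemma 5.4.** *Let $z_t\in[0,1]$, and let $\zeta_t,\sigma_t$ be as in Lemma 5.1(b). Given $c,C$, there is $C'$ such that the following holds outside an event of probability $T^{-2}$. Suppose that $z_s\le1/4$, and that every $t\in(s,T]$ with $z_{t-1}\le1/2$ satisfies*
$$z_t\le(1-ch)z_{t-1}+\zeta_t+CLh^2,\qquad\sigma_t^2\le Ch^2(z_{t-1}+Lh).\tag{8}$$
*Then $z_t\le C'Lh$ for $s+n\le t\le T$.*

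**Proof.** Apply Lemma 5.1(b) from every starting time, with $\beta=c/(Ch)$ and $\delta=T^{-3}$. For a constant $C_1$, this gives
$$z_t\le z_{s'}+C_1Lh-\frac{ch}2\sum_{r=s'}^{t-1}(z_r-C_1Lh)\tag{9}$$
whenever $s\le s'<t\le T$ and $z_{s'},\dots,z_{t-1}\le1/2$.

Put $\ell=2C_1Lh\le1/4$. Choose $s'$ as the last time in $[s,t-1]$ with $z_{s'}\le\ell$, or $s'=s$ if there is none. Then (9) gives $z_t\le z_{s'}+\ell$. By induction, $z_t\le1/2$ throughout, and $z_t\le2\ell$ after the first visit to $[0,\ell]$.

That visit occurs within $n$ steps. Otherwise (9) would make $z_{s+n}$ negative, since $nh^2L\to\infty$. **Q.E.D.**

**Proof of the corollary.** Take $k=M=1$. Each $A_t$ vanishes on $\ker\Sigma$ and $\|(I+\eta_tA_t)w_{t-1}\|\ge1$, so the component of $w_t$ in $\ker\Sigma$ never grows. Hence
$$E_{t-1}\|A_tw_{t-1}\|^2\ge\|\Sigma w_{t-1}\|^2\ge\mu$$
for a constant $\mu>0$. By Lemma 5.1(a), with probability at least $1-T^{-2}$,
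$$\max(b_0^2,\ \mu t/2-2L)\le b_t^2\le b_0^2+t\quad\text{for all }t.$$
On this event $\Omega_T\le CL$, and $ch\le\eta_t\le Ch$ on $[T/2,T]$.

Put $z_t=1-\|P_0w_t\|^2$, so that $gz_t\le\gamma_t\le z_t$. Theorem 3.1 with $\delta=T^{-2}$ gives a time $s\in[T/2,3T/4]$ with $z_s\le CLh\le1/4$.

The function $u\mapsto1-\|P_0u\|^2/\|u\|^2$ has bounded second derivatives on $\|u\|\ge1$. Also $0\le\eta_{t-1}-\eta_t\le\eta_{t-1}^2$. For $t\in(s,T]$, Taylor expansion therefore gives
$$z_t=z_{t-1}-2\eta_{t-1}(1-z_{t-1})\gamma_{t-1}+\zeta_t+O(h^2),$$
where
$$\zeta_t=-2\eta_{t-1}\big(P_0w_{t-1}-(1-z_{t-1})w_{t-1}\big)^\top N_tw_{t-1},\qquad|\zeta_t|\le2\eta_{t-1}\sqrt{z_{t-1}}.$$
Thus (8) holds, and Lemma 5.4 yields $\gamma_T\le z_T\le CLh$. The almost sure statement follows from Borel–Cantelli. **Q.E.D.**

### 5.4 Proof of Theorem 3.2

Rescale $A_t$ and $b_0$ together so that $\lambda_1=1$. For a constant $\Theta\ge1$ chosen below, define
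$$\theta=\Theta\eta,\qquad f(\lambda)=\frac{\theta\lambda}{1-\lambda+\theta\lambda},\qquad K_\eta=f(\Sigma),\qquad\Phi_t=\log(w_t^\top K_{\eta_t}w_t).$$
Almost surely $w_t\notin\ker\Sigma$, so $\Phi_t$ is finite. We will use
$$v_1v_1^\top\preceq K_\eta\preceq I,\qquad K_{\rho\eta}\succeq\rho K_\eta\ \ (0<\rho\le1),\qquad(1-\lambda)f=\theta\lambda(1-f).\tag{10}$$

Condition on $\mathcal F_{t-1}$, and write $w=w_{t-1}$, $\eta=\eta_{t-1}$, $\gamma=\gamma_{t-1}$, $K=K_\eta$ and $x=x_t$. For a function $\psi$ of $\lambda$, let $\langle\psi\rangle=w^\top\psi(\Sigma)w$. This is an average over the spectrum of $\Sigma$. Put
$$R=\langle\lambda\rangle,\qquad Z=\langle f\rangle,\qquad F=\frac{\langle\lambda f\rangle}Z-R,\qquad r=\frac{\eta R}Z,\qquad q=\frac{\eta^2R\langle\lambda f^2\rangle}{Z^2}.$$

**Lemma 5.5.** *We have $F\ge0$, $\ \gamma\le F+\Theta r$, and $\ q\le2\max(r,1/\Theta)\,\eta F+2\eta^2R^2$.*

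**Proof.** By (10), $\gamma-F=\langle(1-\lambda)f\rangle/Z\le\theta R/Z=\Theta r$.

The inverse of $f$ is $\varphi(s)=s/j(s)$, where $j(s)=\theta+(1-\theta)s$. Since $1/j(f)\ge\lambda$,
$$ZF=\big\langle(f-Z)(\varphi(f)-\varphi(Z))\big\rangle=\frac\theta{j(Z)}\Big\langle\frac{(f-Z)^2}{j(f)}\Big\rangle\ge\frac\theta{j(Z)}\langle\lambda(f-Z)^2\rangle\ge0.$$
Using $f^2\le2(f-Z)^2+2Z^2$, we obtain
$$q\le2\,\frac{rj(Z)}\theta\,\eta F+2\eta^2R^2.$$
If $\theta\ge1$, then $j(Z)\le\theta$. If $\theta<1$, then $\varphi$ is concave, so $R\le Z/j(Z)$ and $rj(Z)/\theta\le1/\Theta$. **Q.E.D.**

**Lemma 5.6.** *There is a choice of $\Theta\le C_\kappa\log(2d)$ for which*
$$E_{t-1}[\Phi_t-\Phi_{t-1}]\ge\frac{\min(\eta\gamma,1)}{2\kappa\Theta}-C_\kappa E_{t-1}\omega_t .$$

**Proof.** Expectations and $L^p$ norms in this proof are conditional on $\mathcal F_{t-1}$. Write $\omega=\omega_t$, $\rho=e^{-\omega}=\eta_t/\eta$, $u=w+\eta_tA_tw$ and $X=\|u\|_K^2/Z$. By (10) and the AdaOja rule,
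$$\Phi_t-\Phi_{t-1}\ge\log X-\log\|u\|^2-\omega,\qquad\|u-w\|^2=1-\rho^2\le2\omega.\tag{11}$$

We first bound $X$ from below for every sample. We have
$$w=u-\frac{\eta_t\,x^\top u}{1+\eta_t\|x\|^2}\,x.$$
Let $\chi=\sqrt{x^\top\Sigma^\dagger x}$, where $\dagger$ denotes the pseudoinverse. Since $x$ lies in the range of $\Sigma$ and $1/f\le1+1/(\theta\lambda)$, Cauchy–Schwarz gives $|x^\top u|\le(\|x\|+\chi/\sqrt\theta)\|u\|_K$. Together with $\|x\|_K\le\|x\|$ and $\eta_t\le\theta$, this yields $\|w\|_K\le(2+\chi)\|u\|_K$. Thus
$$\log X\ge-\ell,\qquad\ell:=2\log(2+\chi)\ge1.\tag{12}$$
As $E\chi^2\le d$, Markov's inequality gives $\|\ell\|_{L^4}\le C\log(2d)$ with an absolute constant.

Next define
$$Y=\frac{\eta(x^\top w)(x^\top Kw)}Z,\qquad Y_+=\frac{\eta(x^\top w)^2}Z,\qquad Y_-=\frac{\eta(x^\top(I-K)w)^2}Z.$$
Then $2Y\ge Y_+-Y_-$, and $X=1+2\rho Y+\rho^2\eta^2(x^\top w)^2\|x\|_K^2/Z$. By A3 and (10),
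$$EY=\eta(F+R),\qquad\|Y\|_{L^4}^2\le\kappa^2q,\qquad\|Y_-\|_{L^4}\le\kappa/\Theta.$$
The Paley–Zygmund inequality gives
$$\Pr\big((x^\top w)^2\ge R/2\big)\ge1/(4\kappa^2).\tag{13}$$
Set $c_1=1/(20\kappa^5)$ and $\varepsilon=c_1/(256\kappa^2)$. Choose $\Theta=C_\kappa\log(2d)$ large enough that $\Theta\ge1/\varepsilon$ and $\|\ell Y_-\|_{L^2}\le\varepsilon$.

*Case 1: $r\le c_1$.* Put
$$s=\min(\eta r,c_1),\qquad W=s(x^\top w)^2(x^\top v_1)^2/R,\qquad\Delta=2\rho Y+\rho^2W.$$
Then $X\ge1+\Delta$. By A3, $EW\ge s/\kappa$ and $EW^2\le\kappa^4s^2$.

If $Y\ge-1/4$, then $\Delta\ge-1/2$ and $\log X\ge\Delta-\Delta^2$. Otherwise $Y_->1/2$, so $32Y^2Y_-\ge1$ and we use (12). In both situations,
$$\log X\ge\Delta-\Delta^2-64Y^2\ell Y_-.$$
Young's inequality and $(1-\rho)^2\le\omega$ give
$$\Delta-\Delta^2\ge2Y+W-9Y^2-3W^2-2\omega.$$
Since $64E[Y^2\ell Y_-]\le\|Y\|_{L^4}^2$, it follows that
$$E\log X\ge2\eta(F+R)+\frac s{2\kappa}-10\kappa^2q-2E\omega.$$
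Also $E\log\|u\|^2\le2\eta R+2E\omega$. By (11) and Lemma 5.5,
$$E[\Phi_t-\Phi_{t-1}]\ge\eta F+\frac s{2\kappa}-20\kappa^2\eta^2R^2-5E\omega.$$
Here $\eta R\le r\le1$ and $\omega\ge\frac12\log(1+\eta^2(x^\top w)^4)$, so (13) gives $\eta^2R^2\le64\kappa^2E\omega$. Finally, Lemma 5.5 and $\Theta c_1\ge1$ give $\min(\eta\gamma,1)\le\eta F+\Theta s$. The claim follows.

*Case 2: $r>c_1$.* If $Y_-\le1/2$, then $X\ge1+\rho Y_+-Y_-\ge\rho(1+Y_+)(1-Y_-)$. Otherwise we use (12). In both situations,
$$\log X\ge\tfrac12\min(Y_+,1)-\omega-4\ell Y_-.$$
By (13), the first term has mean at least $c_1/(16\kappa^2)=16\varepsilon$. By (11),
$$\log\|u\|^2\le2\sqrt{2\omega}\le4\varepsilon+\omega/(2\varepsilon).$$
Hence $E[\Phi_t-\Phi_{t-1}]\ge8\varepsilon-C_\kappa E\omega$. This suffices because $\Theta\ge1/\varepsilon$. **Q.E.D.**

**Proof of the theorem.** We have $\Phi_T\le0$ and $-E\Phi_0\le-E\log(v_1^\top w_0)^2\le\log d+2$. Let $\nu=\kappa^2\operatorname{tr}\Sigma$. By A3 and the inequalities of Hölder and Minkowski, $E_{t-1}\|A_tw_{t-1}\|^4\le\nu^2$. Jensen's inequality then gives
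$$E\sum_{t\le T}\omega_t=E\log(b_T/b_0)\le\tfrac12\log(1+T\nu/b_0^2).$$
Summing Lemma 5.6, we obtain
$$E\sum_{t<T}\min(\eta_t\gamma_t,1)\le C_\kappa\log(2d)\log\big(2d(1+T\nu/b_0^2)\big).\tag{14}$$

Put $\bar b=\sqrt{b_0^2+2T\nu}\ge1$. Chebyshev's inequality for the martingale part of $b_T^2$ gives $\Pr(b_T>\bar b)\le1/T$. We always have $\gamma_t\le1$, and on $\{b_T\le\bar b\}$ we have $\gamma_t\le\bar b\min(\eta_t\gamma_t,1)$ for $t<T$. So the expected average error is at most $1/T$ plus $\bar b/T$ times the right side of (14). Undoing the rescaling proves the theorem. **Q.E.D.**

### 5.5 Proof of Theorem 3.3

Take $M=1$ and write $N_t=A_t-\Sigma$. Assumption A4 with $i=1$ implies $\Sigma\succ0$. By Lemma 5.1(a), all column stepsizes lie in $[ch,Ch]$ throughout $[T/2,T]$, except with probability $kT^{-2}$.

Put $t_i=\lceil T/2\rceil+2in$. We prove by induction on $i\le k$ that, except with probability $O(T^{-2})$,
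$$1-(v_j^\top q_{j,t})^2\le CLh\qquad(j\le i,\ \ t_i\le t\le T).\tag{15}$$

Assume (15) for $i-1$, and let $t>t_{i-1}$. Columns and stepsizes written with only a column index are evaluated at time $t-1$. Each stepsize changes by $O(h^2)$ in one step. Expanding Gram–Schmidt gives
$$q_{i,t}=q_i+\eta_i(I-q_iq_i^\top)A_tq_i-\sum_{j<i}(\eta_i+\eta_j)(q_j^\top A_tq_i)q_j+O(h^2).$$
For $j<i$, the quantities $v_i^\top q_j$, $v_j^\top q_i$ and $q_j^\top\Sigma q_i$ are all $O(\sqrt{Lh})$. Write $y_t=v_i^\top q_{i,t}$ and $y=y_{t-1}$. Then
$$\lambda_i-q_i^\top\Sigma q_i\ge(\lambda_i-\lambda_{i+1})(1-y^2)-CLh.$$
Consequently,
$$y_t=y+ha_ty+\xi_t+O(Lh^2),\qquad c(1-y^2)\le a_t\le C,\tag{16}$$
with $a_t$ predictable and with the martingale difference
$$\xi_t=\eta_i(v_i-yq_i)^\top N_tq_i-\sum_{j<i}(\eta_i+\eta_j)(v_i^\top q_j)\,q_j^\top N_tq_i .$$
It satisfies $\xi_t^2\le Ch^2(1-y^2+Lh)$. If $|y|=O(\sqrt h)$, then $q_i$ is within $o(1)$ of a unit vector orthogonal to $v_1,\dots,v_i$. In that case A4 and compactness give $E_{t-1}\xi_t^2\ge ch^2$.

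*Escape.* Let $\phi(y)=\log(y^2+\Gamma h)$ and $\pi=y^2/(y^2+\Gamma h)$, for a constant $\Gamma\ge1$. We have $|\phi'|\le h^{-1/2}$, $|\phi''|\le2/(y^2+\Gamma h)$ and $|\phi'''|\le Ch^{-3/2}$. Taylor expansion using (16) gives
$$E_{t-1}\phi(y_t)-\phi(y)\ge ch(1-y^2)\pi+\frac{(1-\pi)(1-2\pi)}{\Gamma h}E_{t-1}\xi_t^2-CLh^{3/2}.$$

Suppose $y^2\le3/4$. If $\pi\ge1/4$, the first term is at least $ch/16$ and the second is at least $-Ch/\Gamma$. Fix $\Gamma$ so that their sum is at least $ch/32$. If $\pi<1/4$, then $|y|=O(\sqrt h)$, and the second term is at least a constant times $h$. In both cases the drift is at least $c'h$ for large $T$.

Start at $t_{i-1}$, and stop when $y_t^2>3/4$ or when the bounds on the stepsizes or earlier columns first fail. The increments of $\phi$ are $O(\sqrt h)$ until then. By Azuma's inequality, except with probability $T^{-2}$, running $n$ steps without stopping would increase $\phi$ by at least
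$$c'nh-C\sqrt{nhL}\ge c''\sqrt T.$$
The range of $\phi$ is only $O(\log T)$. So, except with probability $O(T^{-2})$, some $s\in[t_{i-1},t_{i-1}+n]$ has $y_s^2>3/4$.

*Contraction.* By (16), $z_t=1-y_t^2$ satisfies (8) with $\zeta_t=-2y\xi_t$. Lemma 5.4 now proves (15) for $i$.

Apply (15) with $i=k$ and $t=T$, and use Borel–Cantelli. The inequality for $\gamma_T$ follows from $q_i^\top\Sigma q_i\ge\lambda_i(v_i^\top q_i)^2$. **Q.E.D.**
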